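# Saddle-point traps in conflict-gated training of physics-informed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-gated gradient scaling (CGGS) weights a physics gradient by a sigmoid of its cosine with the data gradient. Golooba and Woldegerima proved that the momentum-free method finds first-order stationary points of an $L$-smooth data loss, with a step size $\eta$ of order $1/L$ for every gate sharpness $\kappa$. We study how far this guarantee extends to second order.

With one gate, almost no run converges to a strict saddle if $\eta L(\kappa+8)<8$, apart from countably many values of $\eta$. For all sufficiently large $\kappa$, whenever $\eta L\kappa\ge24$, there is a three-parameter problem in which an open set of runs converges to a nondegenerate strict saddle.

When $K$ separately gated constraints are added together, such traps can persist for all small step sizes. We give an explicit margin whose sign, when nonzero, decides whether they exist. Positivity of the margin is a differential form of the weak axiom of revealed preference. As $\kappa\to\infty$, the traps appear at $K=(3.94\ldots+o(1))\kappa^{1/3}$, although first-order convergence survives until $K\approx3.59\kappa$.

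## 1 Introduction

A physics-informed neural network is trained on a data loss and on the residuals of a differential equation, such as the SEIR system. The corresponding gradients can cancel. CGGS [1] prevents this by combining magnitude balancing [2] with a cosine gate, an idea that Du et al. [3] used for auxiliary losses. The main theorem of [1] gives an $O(1/T)$ bound on the smallest squared data gradient in $T$ steps. Its constant improves as the gate becomes sharper.

A small gradient does not distinguish a minimum from a saddle. For gradient descent, the center-stable manifold theorem shows that almost no run converges to a strict saddle [4, 5]. Muşat and Boumal have extended this approach to a line-search method [6] and to non-autonomous iterations [7]. These arguments use maps that are small Lipschitz perturbations of linear maps near the saddle. The CGGS map is not of this kind when the physics gradient is nonzero. It remains nonlinear at every scale, because the gate depends on the direction of the vanishing data gradient. We know of no earlier result that decides whether it avoids saddles.

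This paper makes four contributions.

1. For one gate and $C^2$ losses, we prove saddle avoidance when $\eta L(\kappa+8)<8$, outside a countable set of step sizes (Theorem 4.3). For the published value $\kappa=5$, this inequality holds throughout the step-size range of [1].
2. For large $\kappa$, we construct a trap whenever $\eta L\kappa\ge24$ (Theorem 5.2). The theorem of [1] therefore has no second-order version for general $\kappa$, and our step-size bound is asymptotically optimal within a factor of three.
3. For $K$ gates in the range where descent is guaranteed, we define a margin $m(K,\kappa)$. If it is positive, every compact set of strict saddles is avoided at almost all small step sizes (Theorem 4.6). If it is negative, a single problem has a trap at every small step size (Theorem 5.3).
4. We locate the sign change of the margin as $\kappa\to\infty$, with its exact leading constant (Theorem 3.4).

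Several of our tools are classical. Indefinite quadratic forms as Lyapunov functions for pairs of orbits appear in Lewowicz [8]. Positivity of a Jacobian on the hyperplane orthogonal to a vector field comes from demand theory [9] and generalized monotonicity [10]. Our use of generic step sizes follows [6].

## 2 Mathematical formulation

### 2.1 The gated update

Let $f=\mathcal L_{data}$ and let $h_1,\dots,h_K$ be physics losses on $\mathbb R^n$. Fix $\epsilon>0$ and $\kappa>0$. With $\sigma(z)=1/(1+e^{-z})$, put
$$
g=\nabla f,\qquad q_k=\frac{\nabla h_k}{\|\nabla h_k\|+\epsilon},\qquad \varphi(S)=\sigma(\kappa S).
$$
Write $q_k=r_ku_k$, where $u_k$ is a unit vector and $0\le r_k<1$. Let $\hat g=g/\|g\|$ and $S_k=\langle\hat g,u_k\rangle$. Define
$$
D_q(g)=g+\|g\|\sum_{k=1}^K\varphi(S_k)\,q_k,\qquad D_q(0)=0.
$$
The iteration is
$$
\theta_{t+1}=\theta_t-\eta\,d(\theta_t),\qquad d(\theta)=D_{q(\theta)}(g(\theta)).\tag{1}
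$$

For $K=1$, this is the update in the convergence theorem of [1]. It uses the exact cosine and has no moving average or logical penalty. Several constraints are mentioned in [1] without a formula. In (1), each receives its own weight, as in [2].

### 2.2 The first-order guarantee

Let $M_\kappa=\max_{0\le s\le1}s/(1+e^{\kappa s})$. Then $M_\kappa\approx0.2785/\kappa$ for $\kappa\ge2$. Since $S\varphi(S)\ge-M_\kappa$,
$$
\langle g,D_q(g)\rangle\ge c\|g\|^2,\qquad \|D_q(g)\|\le(K+1)\|g\|,\qquad c=1-KM_\kappa.\tag{2}
$$
Suppose that $c>0$, that $f$ is $L$-smooth and bounded below, and that $\eta\le c/((K+1)^2L)$. The argument of [1] gives
$$
f(\theta_{t+1})\le f(\theta_t)-\tfrac12c\eta\|g(\theta_t)\|^2,\tag{3}
$$
and hence the $O(1/T)$ rate.

This range of $K$ is essentially optimal. If $KM_\kappa>1$, arrange the $u_k$ symmetrically about $g$ with $S_k\varphi(S_k)=-M_\kappa$, and take $r_k=1/(KM_\kappa)$. Then $D_q(g)=0$.

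A *strict saddle* is a stationary point of $f$ whose Hessian has a negative eigenvalue. It is *nondegenerate* if the Hessian is invertible. It is a *trap* if a nonempty open set of initial points converges to it. A set is *avoided* if the initial points that converge to a point of that set have Lebesgue measure zero.

## 3 Geometry of the conflict gate

The map $D_q$ is positively homogeneous of degree one. At $g\ne0$, its Jacobian is
$$
J_q(g)=I+\sum_k r_ku_k\bigl(\psi(S_k)\hat g+\varphi'(S_k)u_k\bigr)^{\top},\qquad \psi(S)=\varphi(S)-S\varphi'(S).\tag{4}
$$

### 3.1 One gate

**Lemma 3.1 (Monotonicity).** Let $K=1$, $\Delta=g-g'$ and $E=D_q(g)-D_q(g')$. Then
$$
\langle\Delta,E\rangle\ge\tfrac12\|\Delta\|^2,\qquad \|E\|^2\le(2+\kappa/4)\langle\Delta,E\rangle.
$$

*Proof.* The function $\sigma(z)-z\sigma'(z)$ has derivative $-z\sigma''(z)\ge0$. It increases from $0$ to $1$ and equals $1/2$ at zero. Thus $0\le\psi\le1$ and $\psi(S)(1-S)\le1$ on $[-1,1]$.

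For a vector $v$, put $a=\langle u,v\rangle$, $b=r\psi\langle\hat g,v\rangle$ and $j=r\varphi'\in[0,\kappa/4]$. Then $Jv=v+(b+ja)u$. The inequality $\langle\hat g,v\rangle\langle u,v\rangle\ge-\frac12(1-S)\|v\|^2$ gives
$$
\langle v,Jv\rangle=\|v\|^2+ab+ja^2\ge\tfrac12\|v\|^2.
$$
Since $|a|,|b|\le\|v\|$, we also have
$$
\|Jv\|^2=2\langle v,Jv\rangle+(b^2-\|v\|^2)+j(2ab+ja^2)\le(2+j)\langle v,Jv\rangle.
$$
Apply these bounds to $E=\int_0^1J(g'+s\Delta)\Delta\,ds$, using Jensen's inequality for the second claim. ∎

### 3.2 Several gates

A sum of gated terms need not be monotone. A weaker property turns out to control saddle avoidance. For $KM_\kappa<1$, define
$$
m(K,\kappa)=\min\Bigl\{1+\sum_kr_k\varphi'(S_k)\,b_k(b_k-\tau S_k)\Bigr\},\qquad
\tau=\frac{\sum_kr_k\varphi(S_k)b_k}{1+\sum_kr_k\varphi(S_k)S_k}.\tag{5}
$$
The minimum is over $r_k\in[0,1]$ and $S_k^2+b_k^2\le1$. Setting $r_K=0$ shows that $m$ is nonincreasing in $K$.

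**Lemma 3.2 (Meaning of the margin).** If $m>0$, then in every dimension, for all $q$ and all $g\neq0$,
$$
\langle v,J_q(g)v\rangle>0\quad\text{whenever }v\ne0\text{ and }v\perp D_q(g).\tag{6}
$$
If $m<0$, then in $\mathbb R^3$ there are $q$ with all $r_k<1$, a unit vector $g$, and $v\perp D_q(g)$ such that $J_q(g)$ is invertible and $\langle v,J_q(g)v\rangle<0$.

*Proof.* By (2), a nonzero $v\perp D_q(g)$ is not parallel to $g$. After scaling, $v=e-\tau\hat g$ with $e$ a unit vector orthogonal to $g$. Put $b_k=\langle u_k,e\rangle$. Orthogonality becomes
$$
\tau=\sum_kr_k\varphi(S_k)(b_k-\tau S_k),\tag{7}
$$
which is the formula for $\tau$ in (5). By (4),
$$
\langle v,Jv\rangle=1+\tau^2+\sum_kr_k(b_k-\tau S_k)\bigl(\varphi'(S_k)b_k-\tau\varphi(S_k)\bigr).
$$
By (7), this equals the expression minimized in (5). The first claim follows.

Every choice in (5) is realized by $g=e_1$, $e=e_2$ and $u_k=(S_k,b_k,\sqrt{1-S_k^2-b_k^2})$. Multiply all $r_k$ by a number $s<1$ close to $1$. A negative value stays negative. The determinant of $J$ is a polynomial in $s$ that equals $1$ at $s=0$, so $s$ can be chosen to make it nonzero. ∎

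The next lemma says that monotonicity can be recovered by changing the speed at one of the two points. Its qualitative part is the standard passage from (6) to the weak axiom [9, 10].

**Lemma 3.3 (Monotonicity after a change of speed).** Suppose $m>0$, and fix $D=D_q$. There are $c_1>0$ and $C_1\ge1$ such that every pair $g,g'$ admits a speed $\omega\in[0,C_1]$ with
$$
|\omega-1|\,\|g'\|\le C_1\|g-g'\|,\qquad
\langle g-g',D(g)-\omega D(g')\rangle\ge c_1\|g-g'\|^2.
$$

*Proof.* If $g=g'$, take $\omega=1$. Otherwise use homogeneity to assume $\|g\|+\|g'\|=1$, and put $\Delta=g-g'$.

For some $\Lambda>0$, all unit vectors $v$ and all $1/4\le\|g'\|\le1$,
$$
\langle v,J(g')v\rangle+\Lambda\langle v,D(g')\rangle^2\ge1/\Lambda.
$$
This is Finsler's lemma: a limit of counterexamples as $\Lambda\to\infty$ would violate (6). Hence $\omega=1-\Lambda\langle\Delta,D(g')\rangle$ works whenever $\|\Delta\|$ is below a fixed positive number.

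The remaining pairs form a compact set. By taking a finite cover, it suffices to find, for each pair, some $\omega\ge0$ that makes the inner product positive. Put $\chi(s)=\langle\Delta,D(g'+s\Delta)\rangle$. If $\chi(0)<0$, take $\omega$ large. If $\chi(0)\ge0$, we claim that $\chi(1)>0$, so that $\omega=0$ works.

When the segment from $g'$ to $g$ misses the origin, (6) gives $\chi'>0$ at every zero of $\chi$, which proves the claim. When it meets the origin at $s_0$, (2) shows that $\chi(s)$ has the sign of $s-s_0$. Then $s_0=0$, and the claim again follows. ∎

### 3.3 The cube-root law

Let
$$
Z_*=\max_z z^2\sigma'(z)=0.439\ldots,\qquad x_*=3Z_*^{-1/3}=3.94\ldots.
$$

**Theorem 3.4 (Critical number of gates).** Whenever $KM_\kappa<1$,
$$
m(K,\kappa)\ge1-\frac{Z_*K^3}{27\kappa(1-KM_\kappa)^2}.\tag{8}
$$
Fix $0<x<x_*<x'$. For all sufficiently large $\kappa$, the margin is positive for $K\le x\kappa^{1/3}$ and negative for $x'\kappa^{1/3}\le K<1/M_\kappa$.

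*Proof.* Changing the signs of all $b_k$ if necessary, assume $\tau\ge0$. Each summand in (5) is at least
$$
-\tfrac14\varphi'(S_k)S_k^2\tau^2\ge-\frac{Z_*\tau^2}{4\kappa}.
$$
Let $K_1$ be the number of negative summands. For such an index, $b_k$ lies strictly between $0$ and $\tau S_k$. Its contribution to (7) is negative if $S_k>0$, and at most $\tau M_\kappa$ if $S_k<0$. Every other index contributes at most $1+\tau M_\kappa$. Therefore
$$
\tau\le\frac{K-K_1}{1-KM_\kappa}.
$$
Since $K_1(K-K_1)^2\le4K^3/27$, we obtain (8). The positivity claim follows because $M_\kappa=O(1/\kappa)$.

For the converse, it suffices to treat $K=\lceil x'\kappa^{1/3}\rceil$. Let $z_*>0$ attain $Z_*$, and put $K_1=\lfloor K/3\rfloor$ and $K_2=K-K_1$. Set every $r_k=1$, and use two groups:

- $K_1$ indices with $S=-z_*/\kappa$ and $b=-K_2z_*/(2\kappa)$;
- $K_2$ indices with $S=2(\log\kappa)/\kappa$ and $b=\sqrt{1-S^2}$.

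Then $\tau=(1+o(1))K_2$. In the second group $\varphi'\le1/\kappa$, so that group contributes $o(1)$ to (5). Each index of the first group contributes $-(1+o(1))Z_*K_2^2/(4\kappa)$. Thus $m\le1-Z_*x'^3/27+o(1)<0$. ∎

## 4 Convergence analysis

**Assumption 4.1.** The losses $f,h_1,\dots,h_K$ are $C^2$, and $KM_\kappa<1$.

The second condition is automatic when $K=1$. Strict saddles may be degenerate and need not be isolated.

### 4.1 Local estimates

By (4), $J_q(g)$ is bounded and jointly continuous in $(q,\hat g)$, including where some $q_k=0$. Also,
$$
\|D_q(g)-D_{q'}(g)\|\le C\|g\|\,\|q-q'\|,
$$
because $q_k\mapsto\varphi(S_k)q_k$ has a bounded derivative away from zero. In particular, $d$ is locally Lipschitz.

For a closed ball $U$, let $\Gamma(U)$ be the closed set of points whose entire forward orbit lies in $U$.

**Lemma 4.2 (From local to global).** For all but countably many $\eta$, the following holds. If the interiors of countably many closed balls $U_i$ cover a set $\mathcal S$, and every $\Gamma(U_i)$ is null, then $\mathcal S$ is avoided.

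*Proof.* By Rademacher's theorem, $d'$ exists almost everywhere. Let $N_\eta$ be the set where $1/\eta$ is an eigenvalue of $d'$. Each point lies in at most $n$ of these sets. Their measures within any ball therefore have a finite sum, so only countably many $N_\eta$ have positive measure.

For every other $\eta$, the locally Lipschitz map $F=\mathrm{id}-\eta d$ has nonzero Jacobian determinant almost everywhere. By the area formula, preimages of null sets under $F$ are null. A run converging to a point of $\mathcal S$ starts in $\bigcup_{i,t}F^{-t}\Gamma(U_i)$. ∎

Fix a strict saddle $\theta_*$ and a closed ball $U$ centered there. Put $A=\nabla^2f(\theta_*)$ and $D=D_{q(\theta_*)}$. Below, $o(1)$ tends to zero uniformly as $U$ shrinks. Write $d(x)=D(g(x))+R(x)$. For $x,y\in U$,
$$
\begin{gathered}
\|g(x)-g(y)-A(x-y)\|\le o(1)\|x-y\|,\\
\|R(x)\|\le o(1)\|g(x)\|,\qquad \|R(x)-R(y)\|\le o(1)\|x-y\|.
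\end{gathered}\tag{9}
$$
Indeed, $D_{q(x)}-D$ has Lipschitz constant $o(1)$. Changing $q(x)$ to $q(y)$ costs at most $C\|g\|\,\|x-y\|$, and $\|g\|=o(1)$ on $U$.

For $0<\gamma<\min\{1,-\lambda_{\min}(A)\}$, define
$$
W(\delta)=-\langle A\delta,\delta\rangle-\gamma\|\delta\|^2.
$$
Our aim is to prove that
$$
W(x-y)\le0\quad\text{for all }x,y\in\Gamma(U).\tag{10}
$$
Each line parallel to an eigenvector for $\lambda_{\min}(A)$ then meets $\Gamma(U)$ at most once. By Fubini's theorem, $\Gamma(U)$ is null.

We always choose $\gamma$ before $U$. Let $a_0$ be the smallest modulus of a nonzero eigenvalue of $A$. Take $x,y\in U$, put $\delta=x-y$ and $\Delta=g(x)-g(y)$, and suppose $W(\delta)>0$. Then $\|A\delta\|^2\ge a_0|\langle A\delta,\delta\rangle|\ge a_0\gamma\|\delta\|^2$. For small $U$, it follows that
$$
\|\Delta\|^2\ge\tfrac14a_0\gamma\|\delta\|^2,\qquad W(\delta)\le\|A\|\,\|\delta\|^2.\tag{11}
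$$
If $\|v\|\le C\|\Delta\|$ and $\eta$ is bounded, expanding $W$ and using (9) and (11) gives
$$
W(\delta-\eta v)-W(\delta)\ge2\eta\langle\Delta,v\rangle-\eta^2\|A\|\,\|v\|^2-\eta\bigl(C'\sqrt\gamma+o(1)\bigr)\|\Delta\|^2.\tag{12}
$$
Here $C'$ does not depend on $\gamma$.

### 4.2 Saddle avoidance with one gate

**Theorem 4.3.** Let Assumption 4.1 hold with $K=1$, and let $f$ be $L$-smooth. For all but countably many $\eta>0$ with
$$
\eta L(\kappa+8)<8,
$$
the set of all strict saddles is avoided.

*Proof.* Suppose two orbits $x_t,y_t$ stay in $U$, and that $\delta_t=x_t-y_t$ has $W(\delta_t)>0$. By (9), $\delta_{t+1}=\delta_t-\eta v_t$, where $v_t$ differs from $D(g(x_t))-D(g(y_t))$ by $o(1)\|\delta_t\|$. Lemma 3.1 and (12) give
$$
W(\delta_{t+1})-W(\delta_t)\ge\eta\Bigl(1-\frac{\eta L(\kappa+8)}8-C'\sqrt\gamma-o(1)\Bigr)\|\Delta_t\|^2.
$$
Choose $\gamma$, and then $U$, so that the bracket is bounded below by a positive constant. By (11), $W(\delta_t)$ grows geometrically, which is impossible in $U$. This proves (10). Countably many such balls cover all strict saddles, so Lemma 4.2 applies. ∎

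**Remark 4.4 (The published gate).** For $\kappa\le24$, every step size $\eta\le(1-M_\kappa)/(4L)$ allowed in [1] satisfies the inequality in Theorem 4.3. By (3), any limit of the iterates is stationary. Outside the exceptional step sizes and a null set of initial points, any limit also has a positive semidefinite Hessian.

### 4.3 Saddle avoidance with several gates

In this subsection, $o(1)$ tends to zero as both $\eta$ and the radius of $U$ tend to zero. We will compare two orbits run at different speeds. To control the resulting discretization error, we first show that the gradient cannot grow quickly along an orbit that stays in $U$.

**Lemma 4.5 (Slow growth).** Under Assumption 4.1, for every $\xi>0$ there is $C_\xi$ such that, for all small enough $U$ and $\eta$, every orbit in $U$ satisfies
$$
\|g(\theta_t)\|\le C_\xi e^{\xi\eta(t-s)}\|g(\theta_s)\|\qquad(s\le t).
$$

*Proof.* Write $g_t=g(\theta_t)$. By (9), $g_{t+1}-g_t$ differs from $-\eta AD(g_t)$ by $\eta\,o(1)\|g_t\|$. Let $A^+$ be the pseudoinverse of $A$, and let $P$ be the orthogonal projection onto $\ker A$. Define
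$$
H_{\zeta,\Lambda}(g)=\langle g,A^+g\rangle+\Lambda\|Pg\|^2-\zeta\|g\|^2.
$$
For fixed $\zeta$ and $\Lambda$, its increment along the orbit is
$$
-2\eta\langle g_t-Pg_t,D(g_t)\rangle+2\eta\zeta\langle g_t,AD(g_t)\rangle+\eta\,o(1)\|g_t\|^2.
$$
By (2) and Young's inequality, there are $\zeta_0,C>0$, independent of $\Lambda$, such that
$$
H_{\zeta,\Lambda}(g_{t+1})-H_{\zeta,\Lambda}(g_t)\le\eta\bigl(-c\|g_t\|^2+C\|Pg_t\|^2\bigr)\tag{13}
$$
for $0\le\zeta\le\zeta_0$, once $U$ and $\eta$ are small in terms of $\Lambda$.

Choose $\Lambda_0$ so large that $H_{\zeta_0,\Lambda_0}(g)<0$ implies $C\|Pg\|^2\le c\|g\|^2/2$. By (13), a negative value of $H_{\zeta_0,\Lambda_0}$ would then grow geometrically in modulus. The gradient is bounded on $U$, so no such value occurs.

For $\Lambda=\Lambda_0+C/(2\xi)$, we deduce that
$$
H_{0,\Lambda}(g_t)\ge\zeta_0\|g_t\|^2+\frac C{2\xi}\|Pg_t\|^2.
$$
Thus $H_{0,\Lambda}(g_t)$ is comparable to $\|g_t\|^2$. By (13), it grows by a factor of at most $1+2\xi\eta$ per step. ∎

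**Theorem 4.6.** Let Assumption 4.1 hold, and suppose $m(K,\kappa)>0$. For every compact set $\mathcal S$ of strict saddles there is $\eta_0>0$ such that $\mathcal S$ is avoided for all but countably many $\eta<\eta_0$.

*Proof.* By compactness and Lemma 4.2, it suffices to prove (10) at each saddle, for one ball $U$ and all small $\eta$. Suppose that $x_t,y_t$ are orbits in $U$ with $W(x_0-y_0)>0$.

Let $Y(s)$, $s\ge0$, be the piecewise linear curve with $Y(j)=y_j$, and put $G(s)=g(Y(s))$. Start with $s_0=0$. Let $\omega_t$ be a speed given by Lemma 3.3 for the pair $g(x_t),G(s_t)$, and set $s_{t+1}=s_t+\omega_t$. Define
$$
\begin{aligned}
\delta_t&=x_t-Y(s_t),&\Delta_t&=g(x_t)-G(s_t),\\
E_t&=D(g(x_t))-\omega_tD(G(s_t)),\qquad&\ell_t&=\eta\,|s_t-t|\,\|G(s_t)\|.
\end{aligned}
$$
Lemma 3.3 gives
$$
\langle\Delta_t,E_t\rangle\ge c_1\|\Delta_t\|^2,\qquad \|E_t\|\le C\|\Delta_t\|,\qquad |\omega_t-1|\,\|G(s_t)\|\le C\|\delta_t\|.\tag{14}
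$$

*Step 1: the discretization error.* Write $\delta_{t+1}=\delta_t-\eta v_t$. Then
$$
v_t-E_t=R(x_t)-\omega_tR(Y(s_t))-\int_{s_t}^{s_t+\omega_t}\bigl(d(y_{\lfloor s\rfloor})-d(Y(s_t))\bigr)\,ds.
$$
By (9) and (14), the two $R$ terms together have norm $o(1)\|\delta_t\|$.

Within a bounded number of steps of $s_t$, both $Y$ and $G$ change by $O(\eta)\|G(s_t)\|$. The oriented integral from $s_t+1$ to $s_t+\omega_t$ therefore has norm
$$
O(\eta)\,|\omega_t-1|\,\|G(s_t)\|\le o(1)\|\delta_t\|.
$$

Write $s_t=j+\alpha$, with $j$ an integer and $0\le\alpha<1$. The integral over $[s_t,s_t+1]$ equals
$$
(1-\alpha)d(y_j)+\alpha d(y_{j+1})-d\bigl((1-\alpha)y_j+\alpha y_{j+1}\bigr).
$$
This vanishes if $g(y_j)=0$. Otherwise $\hat g$ varies by $O(\eta)$ on the segment $[y_j,y_{j+1}]$, so the Jacobian of $D$ varies by $o(1)$. By (9), $d$ differs on this segment from an affine map by a function with Lipschitz constant $o(1)$. The displayed expression thus has norm at most $o(1)\,\alpha(1-\alpha)\eta\|G(s_t)\|$. Since $t$ is an integer, $\alpha(1-\alpha)\le|s_t-t|$. Altogether,
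$$
\|v_t-E_t\|\le o(1)\bigl(\|\delta_t\|+\ell_t\bigr).\tag{15}
$$

*Step 2: one step of separation.* Put $W_t=W(\delta_t)$. Fix $\gamma$ so that $C'\sqrt\gamma\le c_1/2$ in (12). Let $B$ be any fixed constant, and suppose that $W_t>0$ and $\ell_t\le B\|\delta_t\|$. Once $U$ and $\eta$ are small in terms of $B$, estimates (12), (14) and (15) give $W_{t+1}-W_t\ge c_1\eta\|\Delta_t\|^2$. By (11),
$$
W_{t+1}\ge e^{c_2\eta}\bigl(W_t+c_2\eta\|\delta_t\|^2\bigr),\tag{16}
$$
where $c_2>0$ is independent of $B$, $U$ and $\eta$.

*Step 3: induction.* Suppose (16) holds at all times before $t$. Then $W_t>0$ and
$$
\|A\|\,\|\delta_t\|^2\ge W_t\ge c_2\sum_{i<t}\eta e^{c_2\eta(t-i)}\|\delta_i\|^2.
$$
Apply Lemma 4.5 to the orbit $y_j$ with $\xi=c_2/(4C_1)$. We have $s_t-s_i\le C_1(t-i)$, and $\|G(s)\|$ is comparable to $\|g(y_{\lfloor s\rfloor})\|$. Together with (14), this yields
$$
\ell_t\le\sum_{i<t}\eta|\omega_i-1|\,\|G(s_t)\|\le C\sum_{i<t}\eta e^{c_2\eta(t-i)/4}\|\delta_i\|.
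$$
Use Cauchy–Schwarz and $\sum_{j\ge1}\eta e^{-c_2\eta j/2}\le2/c_2$ to obtain
$$
\ell_t\le\frac{C\sqrt{2\|A\|}}{c_2}\,\|\delta_t\|.
$$
This coefficient does not depend on $B$, so we take it as the value of $B$. Then (16) holds at time $t$, and hence at all times. Thus $W_t\to\infty$, although $x_t$ and $Y(s_t)$ stay in $U$. This contradiction proves (10). ∎

## 5 Counterexamples and discussion

### 5.1 A sufficient condition for a trap

In both examples, the direction of the data gradient settles on a stable cycle while its length decays.

Let $v_0,v_1,v_2$ be a basis of $\mathbb R^3$. Suppose that the losses are $C^2$, that $\nabla f(0)=0$, and that
$$
A=\nabla^2f(0)=\sum_{i=0}^2\alpha_iv_iv_i^\top,\qquad \alpha_i\ne0.
$$
If some $\alpha_i<0$, the origin is a nondegenerate strict saddle. For $\xi\in\mathbb R^2$, put
$$
D_i(\xi)=\langle v_i,D_{q(0)}(v_0+\xi_1v_1+\xi_2v_2)\rangle,\qquad
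\Phi(\xi)=\Bigl(\frac{\xi_i-\eta\alpha_iD_i(\xi)}{1-\eta\alpha_0D_0(\xi)}\Bigr)_{i=1,2}.
$$

**Lemma 5.1.** Suppose that $\Phi$ has a periodic orbit whose multipliers have modulus less than one, and that $0<\eta\alpha_0D_0<1$ on this orbit. Then an open set of runs converges geometrically to the origin.

*Proof.* Use the coordinates $A\theta=\rho(v_0+\xi_1v_1+\xi_2v_2)$, with $\rho>0$. We have $d(\theta)=D_{q(0)}(A\theta)+o(\|\theta\|)$. As $\rho\to0$, one step of (1) therefore becomes
$$
\rho^+=\rho\bigl(1-\eta\alpha_0D_0(\xi)+o(1)\bigr),\qquad \xi^+=\Phi(\xi)+o(1),
$$
uniformly near the periodic orbit. Let $p$ be the period. Some small closed ellipse $\mathcal B$ about a point of the orbit is mapped into its interior by $\Phi^p$. For small $\rho_0$, $p$ steps of (1) map $\{0<\rho<\rho_0,\ \xi\in\mathcal B\}$ into itself and multiply $\rho$ by at most a fixed number below one. ∎

### 5.2 One sharp gate

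**Theorem 5.2.** There is an absolute constant $\kappa_0$ with the following property. Let $K=1$, $\kappa\ge\kappa_0$, $\epsilon>0$ and $\eta L\kappa\ge24$. Then there are an analytic $L$-smooth sum of squares $f$ and a squared affine residual $h$ on $\mathbb R^3$ such that $f$ and $h$ have a common zero, but a nondegenerate strict saddle of $f$ is a trap for (1).

*Proof.* Write $\theta=(x_1,x_2,x_3)$, and put $\nu=1/\kappa$, $Q=\epsilon(\kappa-1)$ and $\ell=4Q/\pi$. Take
$$
v_0=e_1,\quad v_1=(-b,1,\tfrac14),\quad v_2=e_3,\qquad \alpha_1=\frac a{\kappa\eta},\quad\alpha_2=-\lambda,
$$
and define
$$
f=\frac{\alpha_0}2x_1^2+\frac{\alpha_1}2\langle v_1,\theta\rangle^2+2\lambda\ell^2\cos^2\frac{x_3}{2\ell},\qquad h=\frac12(x_2+Q)^2.
$$
We will choose $17<a<20$ and $0<b<0.34$, then a small $\lambda>0$, and finally a small $\alpha_0>0$.

Both losses vanish at $(0,-Q,4Q)$. Since $a\|v_1\|^2<23.6$, the loss $f$ is $L$-smooth when $\lambda$ and $\alpha_0$ are small. Its Hessian at the origin has the form required in Section 5.1, and $q(0)=(1-\nu)e_2$.

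Set $(z,y)=\kappa\xi$. At $\alpha_0=0$, the map $\Phi$ is
$$
\begin{aligned}
z^+&=T_y(z):=z-a\Bigl[(1-\nu)N\sigma(z/N)-b+\nu\|v_1\|^2z+\frac{\nu y}4\Bigr],\\
y^+&=y+\eta\lambda\,(z/4+y),
\end{aligned}\tag{17}
$$
where $N^2=(1-\nu bz)^2+\nu^2z^2+\nu^2(z/4+y)^2$. If $z$ were held fixed, $y$ would move away from equilibrium. We will find a cycle of $T_y$ whose response to $y$ reverses this motion.

*Step 1: three-cycles at $\nu=0$.* The first equation becomes $z^+=z-a(\sigma(z)-b)$. This is the logit form of a multiplicative-weights map whose cycles and chaos were studied in [11].

For $w\in[\log7,\log8]$, put $s=\sigma(-w)\in[1/9,1/8]$. We seek a cycle $(z_0,z_1,z_2)=(z_0,-w,w)$. Its three equations are equivalent to
$$
b=\frac{1+\sigma(z_0)}3,\qquad a=\frac{6w}{1-3s+\sigma(z_0)},\qquad
z_0=3w-\frac{6w(1-2s)}{1-3s+\sigma(z_0)}.
$$
For $z_0\le-7$, we have $\sigma(z_0)<0.001$, so the denominator lies in $[0.625,0.668]$. The right side of the last equation is then at most $3w(1-1.5/0.668)<-7$, and its derivative in $z_0$ lies in $(0,0.03)$.

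The contraction theorem gives a unique solution with $z_0\le-7$. The derivative bound also shows that the Jacobian of the cycle equations in $(z_0,a,b)$ is invertible. The solution satisfies $17.4<a<19.98$ and $1/3<b<0.334$.

The derivatives of the map along the cycle are
$$
\mu_0=1-a\sigma'(z_0)\in(0.98,1),\qquad \mu_1=\mu_2=-M,\qquad M=as(1-s)-1\in(0.7,1.2).
$$
At $w=\log7$, we have $a>18.6$ and $M>1.03$. At $w=\log8$, we have $a<18.72$ and $M<0.85$. The multiplier $\Pi=\mu_0\mu_1\mu_2$ thus exceeds $1.03$ at one endpoint and is below $0.73$ at the other. Throughout the interval,
$$
\Sigma:=3+\sum_i\mu_i+\sum_{i<j}\mu_i\mu_j=(2-M)^2+(1-\mu_0)(2M-1)>0.64.\tag{18}
$$

*Step 2: finite $\kappa$.* Impose $y=-z_0/12$, so that $\sum_i(z_i/4+y)=0$. By the implicit function theorem, the solution $(z_0,a,b)$ continues to all small $\nu>0$, uniformly in $w$. The map $T_y$ does not involve $\eta$, $L$ or $\epsilon$, so the required smallness is absolute. By the intermediate value theorem, we can choose $w$ for which the continued cycle has
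$$
\Pi=1-\nu/10.
$$

Now hold $a$ and $b$ fixed. Since $\Pi\ne1$, the cycle continues smoothly as $z_i(y)$. Because $\partial_yN=O(\nu^2)$, differentiation gives
$$
z_{i+1}'=\mu_iz_i'-\frac{a\nu}4\bigl(1+O(\nu)\bigr),
$$
with indices modulo three and $\mu_i$ evaluated on the continued cycle. Solving and summing,
$$
\sum_iz_i'=-\frac{a\nu\,(\Sigma+O(\nu))}{4(1-\Pi)}.
$$
Put $V(y)=\sum_i(z_i(y)/4+y)$. At the chosen $y$, we have $V=0$. By (18), for small $\nu$,
$$
V'=3-\tfrac{10}{16}\,a\,(\Sigma+O(\nu))<0.
$$

*Step 3: stability in both variables.* For small $\lambda$, the third iterate of (17) has the form
$$
(z,y)\mapsto\bigl(T_y^3(z)+O(\lambda),\ y+\eta\lambda(H(z,y)+O(\lambda))\bigr),\qquad H=\sum_{i=0}^2\bigl(T_y^i(z)/4+y\bigr),
$$
with smooth remainders. At the cycle, the Jacobian determinant of $(T_y^3(z)-z,\,H)$ is $(\Pi-1)V'\ne0$. There is therefore a nearby three-cycle of (17). Its multipliers are
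$$
\Pi+O(\lambda)\qquad\text{and}\qquad1+\eta\lambda V'+O(\lambda^2).
$$
Both lie in $(0,1)$ for small $\lambda>0$. Fix such a $\lambda$. The stable cycle persists for small $\alpha_0>0$, and $D_0=1-\nu bz>0$ along it. Lemma 5.1 completes the proof. ∎

For large $\kappa$, the step size $\eta=(1-M_\kappa)/(4L)$ satisfies $\eta L\kappa\ge24$. The trapped runs then meet every hypothesis of the theorem in [1], and the data loss decreases at every step.

### 5.3 Many gates at small step sizes

**Theorem 5.3.** Suppose that $KM_\kappa<1$ and $m(K,\kappa)<0$. For every $\epsilon>0$ there are an analytic $f\ge0$ with Lipschitz gradient and squared affine residuals $h_1,\dots,h_K$ on $\mathbb R^3$ such that a nondegenerate strict saddle of $f$ is a trap for every sufficiently small $\eta>0$.

*Proof.* Take $q,g,v$ from Lemma 3.2, and write $J=J_q(g)$. Put $v_0=g$ and $v_1=v$. Choose $v_2$ so that $v_1,v_2$ span $D_q(g)^\perp$. By (2), the three vectors form a basis.

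Homogeneity gives $Jv_0=D_q(g)$, so $\langle v_i,Jv_0\rangle=0$ for $i=1,2$. Since $J$ is invertible, the block
$$
N=(\langle v_i,Jv_j\rangle)_{i,j=1,2}
$$
is invertible too. Moreover, $N_{11}<0$.

Take $\alpha_1=-1$. Choose $\alpha_2$ of small modulus with $\alpha_1\alpha_2\det N>0$. Then $B=\operatorname{diag}(\alpha_1,\alpha_2)N$ has positive trace and determinant, so its eigenvalues have positive real parts. Choose $\alpha_0>0$ with $\alpha_0D_0(0)$ smaller than both real parts. We have $\Phi(0)=0$ and
$$
\Phi'(0)=\frac{I-\eta B}{1-\eta\alpha_0D_0(0)}.
$$
This matrix has spectral radius less than one for every sufficiently small $\eta$.

It remains to realize $A$ and $q$ by losses. In orthonormal eigencoordinates $x_i$ of $A$, with eigenvalues $a_i$, set
$$
f=\sum_i(|a_i|-a_i\cos x_i),\qquad h_k=\frac12\Bigl(\langle u_k,\theta\rangle+\frac{\epsilon r_k}{1-r_k}\Bigr)^2.
$$
Then $\nabla f(0)=0$, $\nabla^2f(0)=A$ and $q_k(0)=r_ku_k$. Lemma 5.1 applies. ∎

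### 5.4 Consequences for the design of the gate

**The four SEIR equations can be gated separately.** At $\kappa=5$ we have $M_5<0.056$, and (8) gives $m(K,5)>0.2$ for $K\le5$. Theorem 4.6 therefore covers one gate per compartment.

**Averaging removes the restriction on $K$.** Suppose the sum of gated terms is divided by $K$. The resulting direction is an average of single-gate directions. Both inequalities of Lemma 3.1 survive averaging, by convexity of the squared norm. The proof of Theorem 4.3 then applies unchanged for every $K$.

**The traps are stable under perturbation.** A nondegenerate saddle and a linearly stable cycle both persist under small changes. At each trapping step size, the examples survive sufficiently small $C^2$ changes in the losses and small changes in $\eta$.

## 6 Conclusion

The first-order theorem for CGGS extends to saddle avoidance for the published gate, but this extension has two limits. With one gate, the step size must be of order at most $1/(L\kappa)$ as the gate becomes sharp, whereas descent requires only order $1/L$. With many added gates, worst-case saddle avoidance at small steps holds only up to about $3.95\,\kappa^{1/3}$ constraints for large $\kappa$, whereas descent holds up to about $3.59\,\kappa$.

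**Limitations and future work.** The results concern update (1). They do not cover the moving average, the logical penalty, or the floor on the cosine denominator in the implementation of [1]. The counterexamples are explicit three-parameter losses rather than SEIR networks, and their basins may be small. We have not computed $\kappa_0$, determined the best constant between $8$ and $24$, or settled the case $m(K,\kappa)=0$. The bound $\eta_0$ in Theorem 4.6 depends on the losses and on the compact set of saddles.
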